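# Minimizing the Probability of Lifetime Drawdown under Affine Consumption: A Sharp Criterion for the Critical High-Water Mark

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual with an exponential lifetime trades in a Black-Scholes market and consumes at the rate $c+\kappa w$ when her wealth is $w$, with $c>0$ and $\kappa\ge0$. She minimizes the probability that wealth falls to a fraction $\alpha\in(0,1)$ of its running maximum before she dies. For $\kappa=0$, Angoshtari, Bayraktar, and Young solved this problem under an unproved hypothesis on a singular differential equation. We solve it for all parameter values and show that their hypothesis fails on a set of parameters with non-empty interior. Below the safe level, it is optimal to let the maximum grow on a single interval, which can be empty if $\kappa$ is at least the riskless rate. When the interval is not empty, an explicit constant $\alpha_c$ governs its left endpoint $m^*$. If $\alpha\ge\alpha_c$, then $m^*$ equals a level $\widehat m$ given by a scalar equation, and the value function is continuously differentiable. If $\alpha<\alpha_c$, then $m^*<\widehat m$, and the value function has a kink. When $\alpha_c<1$, we also find the exact order of $\widehat m-m^*$ as $\alpha\uparrow\alpha_c$.

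**Journal of Economic Literature Classification:** G11 (primary); C61, D14 (secondary).

## 1. Introduction

A retiree who measures losses from the peak of her account has mixed feelings about a new peak. It helps to pay for consumption, but it also lifts the level that she regards as a serious loss. She cannot always rule out such a loss, as the investor of Grossman and Zhou (1993) does, because she must keep spending. We determine when she should allow a new peak if her goal is to minimize the probability of *lifetime drawdown*.

The closest work is Angoshtari et al. (2016a), hereafter ABY, who treat constant consumption. Their main result, Theorem 5.10, says that the maximum should be held fixed below a critical high-water mark $m^*$ and allowed to grow above it. The theorem assumes that a singular differential equation has two integral curves with prescribed endpoints, which they observe numerically in two examples. Under that hypothesis, $m^*$ lies strictly below a computable level $\widehat m$, and the value function has a kink at $m^*$. For proportional consumption, Chen et al. (2015) find that the maximum should never grow. Angoshtari et al. (2016b) allow general consumption, but without mortality.

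We improve ABY's theorem in three ways. First, we remove its hypothesis and extend it to consumption $c+\kappa w$ (Theorems 4.1 and 5.2). A second threshold can appear when $\kappa$ exceeds the riskless rate. Second, whenever $m^*$ exists, we prove that $m^*=\widehat m$ if and only if $\alpha\ge\alpha_c$, for an explicit $\alpha_c$ (Theorem 5.6). In that range, ABY's hypothesis is false and there is no kink. Third, when $\alpha_c<1$, we determine $\widehat m-m^*$ up to constant factors as $\alpha\uparrow\alpha_c$ (Theorem 5.8). We also prove the three properties of the optimal strategy that ABY leave open in their Section 5.3.

Several ideas are borrowed. The dual variable, the solution with a fixed maximum, the level $\widehat m$, and the reduction to a first-order equation come from ABY, who build on Young (2004). Selecting a solution as a monotone limit of curves that meet the diagonal follows Peskir (1998). The straight-line barrier in Section 5.2 is modeled on the phase-plane analysis of traveling waves; see Hadeler and Rothe (1975). The slow rotation behind Theorem 5.8 also occurs for fronts with a cutoff; see Brunet and Derrida (1997).

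Section 2 states the problem, and Section 3 proves a verification theorem. Section 4 treats the parameters for which the maximum never grows, and Section 5 treats all others. Section 6 summarizes the results. Two longer proofs are in the appendices.

## 2. Financial market and probability of lifetime drawdown

The riskless rate is $r>0$. The risky asset is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$ on a filtered probability space that satisfies the usual conditions. The amount $\pi_t$ held in the risky asset is *admissible* if it is progressively measurable and almost surely square integrable on bounded time intervals.

Consumption is $c+\kappa w$, with $c>0$ and $\kappa\ge0$. Put
$$
\rho=r-\kappa,\qquad a(w)=c-\rho w,
$$
so that $a(w)$ is consumption net of riskless interest. Wealth and maximum wealth satisfy
$$
dW_t=\big((\mu-r)\pi_t-a(W_t)\big)dt+\sigma\pi_t\,dB_t,\qquad W_0=w,\qquad M_t=m\vee\sup_{v\le t}W_v. \tag{2.1}
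$$
Fix $\alpha\in(0,1)$, and let $\tau_\alpha=\inf\{t:W_t\le\alpha M_t\}$. The time of death $\tau_d$ is independent of the filtration and exponential with rate $\lambda>0$. The value function is
$$
\phi(w,m)=\inf_\pi\mathbf P(\tau_\alpha<\tau_d)=\inf_\pi\mathbf E\big[e^{-\lambda\tau_\alpha}\big].
$$

The *safe level* is $b=c/\rho$ if $\rho>0$, and $b=\infty$ otherwise. If $m\ge b$, the problem reduces to lifetime ruin at the fixed level $\alpha m$; see ABY's Theorem 4.1, with $r$ and $\mu$ both lowered by $\kappa$. We therefore work on
$$
\mathbf D=\{(w,m):0<m<b,\ \alpha m\le w\le m\}.
$$
Let $T_N=\inf\{t:W_t\ge N\}$, with $T_\infty=\infty$.

## 3. Verification theorem

We first solve the problem of an individual who keeps her wealth below a fixed ceiling $k$. We then let the ceiling depend on maximum wealth.

### *3.1 Investing below a fixed ceiling*

Let $\delta=\frac12\big(\frac{\mu-r}{\sigma}\big)^2$, and let $p>-n$ be the roots of
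$$
\delta z^2+(\lambda+\delta-\rho)z-\rho=0.
$$
The left side equals $-\lambda$ at $z=-1$, so $n>1$ and $p>-1$. Moreover,
$$
pn=\rho/\delta,\qquad (p+1)(n-1)=\lambda/\delta,\qquad \nu:=n-p-1=(\lambda-\rho)/\delta.
$$
In particular, $p$ has the sign of $\rho$. When $\kappa=0$, we have $p=B_1-1$ and $n=1-B_2$ in ABY's notation.

For $y\ge0$, define
$$
S(y)=\frac{e^{py}-e^{-ny}}{n+p},\quad f(y)=\frac{ne^{py}+pe^{-ny}}{n+p},\quad G=f-S,\quad Z=\frac SG,\quad I(y)=\frac1\delta\int_0^yS.
$$
For $y>0$, define
$$
\psi(y)=\frac{e^{-ny}}{S(y)}=\frac{n+p}{e^{(n+p)y}-1}.
$$
Direct calculation gives
$$
f=e^{-ny}+nS=e^{py}-pS=1+\rho I,\qquad 1/Z=n-1+\psi, \tag{3.1}
$$
$$
S'=e^{-ny}+pS=G-\nu S,\qquad (e^yG)'=(\lambda/\delta)e^yS, \tag{3.2}
$$
$$
S(u+s)=S(u)f(s)+S'(u)S(s),\qquad S(u)G(s)-S(s)G(u)=e^{(p-n)s}S(u-s). \tag{3.3}
$$
Thus $f$ and $G$ are positive, $Z'>0$, and $Z$ increases from $0$ to $1/(n-1)$. The ratio $S/f=1/(n+\psi)$ increases from $0$ to $1/n$. If $\rho\ge0$, then $f\ge1$ and $I(\infty)=\infty$. If $\rho<0$, then $f$ decreases from $1$ to $0$, and $I(\infty)=1/|\rho|$.

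For $0\le w\le k<b$, there is therefore a unique $y=y(w,k)\ge0$ such that
$$
k-w=a(k)I(y). \tag{3.4}
$$
It satisfies $a(w)=a(k)f(y)$. Set
$$
U(w,k)=e^yG(y),\qquad \Pi(w,k)=\frac{2a(k)S(y)}{\mu-r}=\frac{2a(w)}{\mu-r}\,\frac{S(y)}{f(y)}, \tag{3.5}
$$
and write $\mathcal L^\pi U=((\mu-r)\pi-a(w))U_w+\frac12\sigma^2\pi^2U_{ww}-\lambda U$.

**Lemma 3.1.** *The function $U$ is $\mathcal C^1$ on $\{0\le w\le k<b\}$, with*
$$
U_w=-\frac{\lambda e^y}{a(k)},\qquad U_k=\frac{\lambda e^yf(y)}{a(k)}.
$$
*For $w<k$, it is smooth, $U_{ww}>0$, and $\mathcal L^\pi U=\frac12\sigma^2U_{ww}(\pi-\Pi)^2$.*

*Proof.* We have $U=V((k-w)/a(k))$, in which $V(I(y))=e^yG(y)$. By (3.2), $V'(I(y))=\lambda e^y$. Hence $V$ is convex and $\mathcal C^1$ on $[0,I(\infty))$, and the first derivatives of $U$ follow. For $w<k$,
$$
y_w=-\frac{\delta}{a(k)S(y)},\qquad y_k=\frac{\delta f(y)}{a(k)S(y)}, \tag{3.6}
$$
so $U_{ww}=\lambda\delta e^y/(a(k)^2S(y))$. The quadratic $\pi\mapsto\mathcal L^\pi U$ is smallest at $\Pi$, where it equals
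$$
-a(w)U_w-\delta U_w^2/U_{ww}-\lambda U=\lambda e^y(f-S-G)=0.\qquad\square
$$

**Lemma 3.2.** *For each $(w,m)\in\mathbf D$, there is an admissible strategy under which $\pi_t=\Pi(W_t,m)$ and $M_t=m$ until drawdown.*

*Proof.* Let $Y$ be the Skorokhod reflection at $0$ of
$$
y(w,m)+(\lambda-\rho-\delta)t-\frac{\mu-r}{\sigma}B_t.
$$
Put $W=m-a(m)I(Y)\le m$. Because $I'(0)=0$, the reflection term drops out of Itô's formula. The drift of $W$ is
$$
-a(m)\big((\nu-1)S+S'\big)(Y)=a(m)(2S-f)(Y)=(\mu-r)\Pi(W,m)-a(W),
$$
and its volatility is $\sigma\Pi(W,m)$. Thus $W$ solves (2.1). After drawdown, take $\pi=0$. $\square$

### *3.2 Ceilings that depend on maximum wealth*

For $0<m\le k<b$, we write throughout
$$
s=y(m,k),\qquad u=y(\alpha m,k)>s.
$$
For $\alpha m\le w\le m$, define
$$
H(w,m,k)=\frac{U(w,k)}{U(\alpha m,k)}\in(0,1].
$$
Lemma 3.1 gives
$$
\frac{H_m}{H}=\frac{\lambda\alpha}{a(k)G(u)},\qquad \frac{H_k}{H}=-\frac{\lambda}{a(k)}\big(Z(u)-Z(y)\big). \tag{3.7}
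$$
In particular, $H_k<0$ for $w>\alpha m$. At $w=m$, the ratio $-H_m/H_k$ equals
$$
A(m,k):=\frac{\alpha}{G(u)\,(Z(u)-Z(s))}=\frac{\alpha e^{(n-p)s}G(s)}{S(u-s)}, \tag{3.8}
$$
by (3.3). The function $A$ is positive and continuous for $0<m\le k<b$, and it is smooth on $\mathcal O=\{(m,k):0<m<k<b\}$.

**Theorem 3.3.** *Let $k:(0,b)\to(0,b)$ be continuous and piecewise $\mathcal C^1$, with $k(m)\ge m$ and $k'(m)\le A(m,k(m))$. Put $h(w,m)=H(w,m,k(m))$. For any admissible strategy started in $\mathbf D$, the process*
$$
\begin{aligned}
\Gamma_t={}&\frac{\sigma^2}{2}\int_0^te^{-\lambda v}h_{ww}(W_v,M_v)\big(\pi_v-\Pi(W_v,k(M_v))\big)^2\mathbf 1_{\{W_v<k(M_v)\}}\,dv\\
&+\int_0^te^{-\lambda v}h_m(M_v,M_v)\,dM_v
\end{aligned}
$$
*has non-negative integrands before $\tau_\alpha\wedge T_b$, and*
$$
\mathbf E\big[e^{-\lambda\tau_\alpha}\mathbf 1_{\{\tau_\alpha<T_b\}}\big]=h(w,m)+\mathbf E\big[\Gamma_{\tau_\alpha\wedge T_b}\big]. \tag{3.9}
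$$
*Consequently, $h\le\phi$ on $\mathbf D$.*

*Proof.* We have
$$
h_m(m,m)=|H_k(m,m,k(m))|\,\big(A(m,k(m))-k'(m)\big)\ge0. \tag{3.10}
$$
Corners of $k$ do not matter, because $M$ is continuous and the time spent at any one level has zero $dM$-measure.

Fix $N\in(m,b)$, and stop at $\tau=\tau_\alpha\wedge T_N$. The process $X=(k(M)-W)/a(k(M))$ is a continuous semimartingale with values in a compact subset of $[0,I(\infty))$. Extend $V$ linearly to the left of $0$. The extension is convex and has a locally absolutely continuous derivative. The Itô-Tanaka and occupation times formulas (Revuz and Yor, 1999, Section VI.1) give
$$
dV(X)=V'(X)\,dX+\tfrac12V''(X)\mathbf 1_{\{X>0\}}\,d\langle X\rangle,\qquad \mathbf 1_{\{X=0\}}\,d\langle X\rangle=0.
$$
By the second identity, $\pi_t=0$ at almost every time at which $W_t=k(M_t)$. At those times $\Pi=0$ and $-a(W)U_w-\lambda U=0$. At all other times, Lemma 3.1 applies.

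Because $M$ grows only when $W=M$, the product rule now shows that $e^{-\lambda t}h(W_t,M_t)-\Gamma_t$, stopped at $\tau$, is a local martingale. Localize, and use bounded convergence for the first term and monotone convergence for the second. Since $h(\alpha m,m)=1$, we obtain
$$
\mathbf E\big[e^{-\lambda\tau_\alpha}\mathbf 1_{\{\tau_\alpha<T_N\}}\big]+h(N,N)\,\mathbf E\big[e^{-\lambda T_N}\mathbf 1_{\{T_N<\tau_\alpha\}}\big]=h(w,m)+\mathbf E[\Gamma_\tau].
$$
Let $N\uparrow b$. If $b=\infty$, the second term vanishes because $T_N\to\infty$. If $b<\infty$, note that $-U_w/U=\lambda/(a(k)G(y))\ge\lambda/a(w)$. Hence
$$
h(N,N)\le\exp\Big(-\int_{\alpha N}^N\frac{\lambda\,dw}{a(w)}\Big)\longrightarrow0.
$$
This proves (3.9). $\square$

**Corollary 3.4.** *In Theorem 3.3, suppose that some admissible strategy has $\Gamma_{\tau_\alpha\wedge T_b}=0$ and does not reach $b$ before drawdown. Then that strategy is optimal, $\phi(w,m)=h(w,m)$, and every optimal strategy has $\Gamma_{\tau_\alpha\wedge T_b}=0$.*

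*Proof.* By (3.9), this strategy has probability of drawdown $h$, and any strategy has probability at least $h+\mathbf E[\Gamma_{\tau_\alpha\wedge T_b}]$. $\square$

**Remark 3.5.** If a strategy keeps $M_t=m$ until drawdown, the same calculation applies with the constant ceiling $m$ and no $dM$ term. With Lemma 3.2, this shows that $H(w,m,m)$ is the minimum over such strategies. For $\kappa=0$, this is ABY's Proposition 5.9.

## 4. Minimum probability of drawdown when $\alpha\ge\bar\alpha$

On the diagonal $k=m$, we have $s=0$ and $u=u_0(m)$, in which $I(u_0(m))=(1-\alpha)m/a(m)$. The function $u_0$ is strictly increasing, with inverse
$$
m=\frac{c\,I(u)}{f(u)-\alpha}. \tag{4.1}
$$
Its range is $\{u>0:f(u)>\alpha\}$, which contains $\{S\ge\alpha\}$ because $f>S$. By (3.8),
$$
A(m,m)=\frac{\alpha}{S(u_0(m))}. \tag{4.2}
$$
If $\rho\ge0$, then $S'>0$. If $\rho<0$, then $S'$ has exactly one zero, and $S(\infty)=0$. Thus
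$$
\bar\alpha:=\sup S=
\begin{cases}
\infty,&\kappa<r,\\[2pt]
\delta/(\lambda+\delta),&\kappa=r,\\[2pt]
\frac1n\big(|p|/n\big)^{|p|/(n+p)},&\kappa>r.
\end{cases}
$$

**Theorem 4.1.** *If $\alpha\ge\bar\alpha$, then $\phi(w,m)=H(w,m,m)$ on $\mathbf D$, and the strategy of Lemma 3.2 is optimal. Every optimal strategy keeps maximum wealth constant until drawdown.*

*Proof.* By (4.2), $A(m,m)\ge1$, with equality for at most one $m$. Apply Corollary 3.4 with $k(m)=m$. By (3.10), any increase of $M$ makes $\Gamma$ positive. $\square$

## 5. Minimum probability of drawdown when $\alpha<\bar\alpha$

Throughout this section, $\alpha<\bar\alpha$. This always holds under constant consumption. Write $\{S>\alpha\}=(\hat u,\check u)$, in which $\check u$ is finite only if $\kappa>r$. Then $S(\hat u)=\alpha$ and $S'(\hat u)>0$. Define
$$
\widehat m=\frac{c\,I(\hat u)}{G(\hat u)},\qquad
\check m=\begin{cases}b,&\kappa\le r,\\ c\,I(\check u)/G(\check u),&\kappa>r.\end{cases} \tag{5.1}
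$$
By (4.1) and (4.2),
$$
A(m,m)<1\ \text{ on }(\widehat m,\check m),\qquad A(m,m)>1\ \text{ on }(0,b)\setminus[\widehat m,\check m]. \tag{5.2}
$$
For $\kappa=0$, $\widehat m$ is the constant in ABY's Lemma 5.3.

### *5.1 The optimal ceiling*

Where maximum wealth grows, (3.10) suggests that the ceiling should solve
$$
k'(m)=A(m,k(m)). \tag{5.3}
$$

**Proposition 5.1.**

*(i) For each $N\in(\widehat m,\check m)$, there are $m_N\in(0,\widehat m]$ and a solution $k_N$ of (5.3) on $(m_N,N)$ whose graph lies in $\mathcal O$ and has both ends on the diagonal.*

*(ii) There are $m^*\in(0,\widehat m]$ and a solution $k^*$ of (5.3) on $(m^*,\check m)$ such that $m<k^*(m)<\check m$ and $k^*(m^*+)=m^*$. On this interval, $k_N\to k^*$ pointwise as $N\uparrow\check m$.*

*Proof.* See Appendix A. $\square$

Extend $k^*$ to $(0,b)$ by setting $k^*(m)=m$ outside $(m^*,\check m)$. The extension is continuous and strictly increasing. It is $\mathcal C^1$ except possibly at $m^*$, where its left derivative is $1$ and its right derivative is $A(m^*,m^*)$. There is no corner at $\check m$ when $\kappa>r$, because $A(\check m,\check m)=1$.

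**Theorem 5.2.** *If $\alpha<\bar\alpha$, then the minimum probability of lifetime drawdown on $\mathbf D$ is*
$$
\phi(w,m)=\frac{U(w,k^*(m))}{U(\alpha m,k^*(m))}. \tag{5.4}
$$
*An optimal strategy exists. Every optimal strategy satisfies $\pi_t=\pi^*(W_t,M_t)$ for almost every $t<\tau_\alpha\wedge T_b$, in which*
$$
\pi^*(w,m)=\Pi(w,k^*(m)).
$$
*Furthermore, for $w>\alpha m$:*

*(i) If $m\in(m^*,\check m)$, every optimal strategy raises the maximum before drawdown with positive probability.*

*(ii) If $m\notin(m^*,\check m)$, the strategy of Lemma 3.2 is optimal. If also $m\ne m^*$, every optimal strategy keeps the maximum constant until drawdown.*

*Proof.* By (5.2) and $m^*\le\widehat m$, Theorem 3.3 applies to $k^*$. We construct a strategy as in Corollary 3.4. If $m\notin(m^*,\check m)$, Lemma 3.2 provides one.

Suppose that $m^*<m<N<\check m$. On the compact set $\{(w',m'):m\le m'\le N,\ 0\le w'\le m'\}$, we have $w'<k^*(m')$. Hence $\pi^*$ is Lipschitz there and has a globally Lipschitz extension. An equation whose coefficients are non-anticipating and Lipschitz in the supremum norm of the path has a unique strong solution (Revuz and Yor, 1999, Theorem IX.2.1). Therefore (2.1), with feedback $\pi^*$, has a unique solution up to $\tau_\alpha\wedge T_N$. These solutions are consistent in $N$. Put $\zeta=\lim_{N\uparrow\check m}T_N$.

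By (3.5), $\pi^*/a(w)$ is bounded. If $\rho>0$, then $a(W)$ is a stochastic exponential with bounded coefficients, so it cannot reach $0$ in finite time. If $\rho=0$, then $W$ has bounded coefficients and cannot explode. In both cases, $\check m=b$ is not reached before drawdown. If $\rho<0$, the coefficients are bounded before $\zeta$. Should $\zeta$ be finite and precede drawdown, then $W_\zeta=M_\zeta=\check m$, and we continue with Lemma 3.2. After drawdown, take $\pi=0$.

The first integral in $\Gamma$ vanishes for this strategy. So does the second, by (3.10) and (5.3). Corollary 3.4 gives (5.4) and forces every optimal strategy to follow $\pi^*$ when $W_t<k^*(M_t)$. At almost all remaining times, $\pi_t=0=\pi^*$, as shown in the proof of Theorem 3.3.

For (i), $H_k<0$ gives $\phi(w,m)<H(w,m,m)$, and Remark 3.5 applies. For the last assertion of (ii), (3.10) is strictly positive immediately to the right of $m$, so any increase of $M$ makes $\Gamma$ positive. $\square$

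Because $H_k<0$, the function $\phi$ determines $k^*$ through (5.4). In particular, $k^*$ and $m^*$ are unique.

### *5.2 The critical high-water mark*

To decide whether $m^*=\widehat m$, we rewrite (5.3) in the variables $s$ and $u$. Put
$$
\xi=u-\hat u,\qquad \beta=\frac{S'(\hat u)}{S(\hat u)}=p+\psi(\hat u)>0,\qquad Q=\frac{S'(\hat u)}{G(\hat u)}=\frac{\beta}{\nu+\beta}.
$$

**Lemma 5.3.** *Along any solution of (5.3) in $\mathcal O$, we have $du/dm>0$ and*
$$
\frac{ds}{du}=F(s,u):=\frac{Z(u)}{S(s)}\left[G(s)-\frac{e^{(p-n)s}S(u-s)}{\alpha f(s)}\right]. \tag{5.5}
$$
*The product $sF$ extends smoothly across $s=0$, jointly in $(s,u,\alpha)$. Near $(0,\hat u)$,*
$$
sF(s,\hat u+\xi)=s-Q\xi+O(s^2+\xi^2). \tag{5.6}
$$

*Proof.* By (3.6),
$$
\frac{ds}{dm}=\frac{\delta\,(Af(s)-1)}{a(k)S(s)},\qquad \frac{du}{dm}=\frac{\delta\,(Af(u)-\alpha)}{a(k)S(u)}.
$$
By (3.8), $Af(u)-\alpha=AG(u)(1+Z(s))=AG(u)f(s)/G(s)>0$. Division gives (5.5).

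The function $s/S(s)$ is smooth and equals $1$ at $0$. Since $G'(0)=-1$ and $f'(0)=0$, the bracket in (5.5) equals $(\nu+\beta)s-\beta\xi+O(s^2+\xi^2)$. Finally, $Z(\hat u)=1/(\nu+\beta)$. $\square$

The linear part of (5.6) describes a node if $Q\le\frac14$ and a focus if $Q>\frac14$. This local information is not enough, because a curve that comes from far away can cross $s=0$ before it approaches a node. The next lemma supplies the global estimate that excludes this. Define
$$
\alpha_c=
\begin{cases}
\dfrac{3}{n-1-4p}\left(\dfrac{n-1-4p}{4n-1-p}\right)^{n/(n+p)},& n-1>4p,\\[10pt]
\infty,& n-1\le4p.
\end{cases} \tag{5.7}
$$

**Lemma 5.4.** *If $\alpha_c$ is finite, then $\alpha_c<\bar\alpha$, and $Q=\frac14$ at $\alpha=\alpha_c$. In general, $Q\le\frac14$ if and only if $\alpha\ge\alpha_c$. In that case,*
$$
F(s,\hat u+2s)\ \ge\ \frac{Z(\hat u+2s)}{2Z(\hat u+s)}\ >\ \frac12\qquad\text{for all }s>0. \tag{5.8}
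$$

*Proof.* We have
$$
Q\le\tfrac14\iff 3\beta+p\le n-1\iff 3\psi(\hat u)\le n-1-4p. \tag{5.9}
$$
This is impossible if $n-1\le4p$. Otherwise, it means that $\hat u\ge u_c$, in which
$$
e^{(n+p)u_c}=\frac{4n-1-p}{n-1-4p}.
$$
Now $S'(u_c)=G(u_c)/4>0$, so $u_c$ lies on the increasing branch of $S$. Also, $S(u_c)=e^{-nu_c}/\psi(u_c)=\alpha_c$. The first two assertions follow.

Assume (5.9), and put $\chi=e^{-ns}/f(s)$, which lies in $(0,1)$ by (3.1). By (3.3), $S(\hat u+s)=\alpha(f(s)+\beta S(s))$. Hence
$$
\frac{F(s,\hat u+2s)}{Z(\hat u+2s)}=n-1-(e^{ps}-1)\psi(s)-\beta e^{ps}\chi,
$$
and
$$
\frac1{Z(\hat u+s)}=n-1+\frac{\psi(\hat u)e^{-ns}}{f(s)+\beta S(s)}\le n-1+(\beta-p)\chi.
$$
For the first inequality in (5.8), it therefore suffices to show that
$$
E:=(e^{ps}-1)\psi(s)+\beta e^{ps}\chi+\tfrac12(\beta-p)\chi\ \le\ \tfrac12(n-1).
$$

Suppose that $p\ge0$. Convexity gives $e^{ps}-1\le\frac{p}{n+p}(e^{(n+p)s}-1)$, so the first term is at most $p$. Also, $e^{ps}\chi\le1$, because $n>p$ and $f\ge1$. Since $\beta-p>0$,
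$$
E\le p+\beta+\tfrac12(\beta-p)=\tfrac12(3\beta+p)\le\tfrac12(n-1).
$$

Suppose that $p<0$. Then $f\le1$, so $e^{ps}\le e^{ps}/f(s)=1+pS(s)/f(s)$. The first term is thus at most $p\chi$. Since $e^{ps}\le1$,
$$
E\le\tfrac12(3\beta+p)\chi\le\tfrac12(n-1).
$$

The second inequality in (5.8) holds because $Z$ is strictly increasing. $\square$

**Lemma 5.5.** *Let $\xi_0\ge0$, and suppose that $F(s,\hat u+2s)>\frac12$ for all $s>\xi_0/2$. Along each $k_N$, and along $k^*$ on $(m^*,\check m)$, we have $2s\le\xi$ wherever $\xi>\xi_0$.*

*Proof.* At the right end of $k_N$, we have $s=0<\xi$. Suppose that $2s\ge\xi$ at some point with $\xi>\xi_0$, and take the last such point. There $2s=\xi$ and $ds/d\xi\le\frac12$, contrary to the assumption. Let $N\uparrow\check m$ to obtain the claim for $k^*$. $\square$

We can now prove our main result.

**Theorem 5.6.** *Suppose that $\alpha<\bar\alpha$.*

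*(i) If $\alpha\ge\alpha_c$, then $m^*=\widehat m$, and $\phi$ is continuously differentiable on $\mathbf D$. Moreover, $m_N=\widehat m$ for every $N$.*

*(ii) If $\alpha<\alpha_c$, then $0<m^*<\widehat m$. For every $w\in(\alpha m^*,m^*)$, the function $\phi(w,\cdot)$ is not differentiable at $m^*$.*

*Proof.* (i) By Lemma 5.4, Lemma 5.5 applies with $\xi_0=0$. For $m>\widehat m$, we have $u\ge u_0(m)>\hat u$. As $m$ decreases, $0<2s\le\xi$ holds for as long as $\xi>0$. Hence $\xi$ cannot reach $0$ while the curve is in $\mathcal O$. At the left endpoint, $u_0(m^*)\ge\hat u$, that is, $m^*\ge\widehat m$. Thus $m^*=\widehat m$, and the same argument gives $m_N=\widehat m$. Since $A(\widehat m,\widehat m)=1$, the function $k^*$ is $\mathcal C^1$. So is $\phi$, by Lemma 3.1 and (5.4).

(ii) Here $Q>\frac14$. Suppose that $m^*=\widehat m$. Then $s$ is a positive function of small $\xi>0$, with $s(0+)=0$. Choose $\varepsilon>0$ such that $1+\varepsilon<2\sqrt{Q-\varepsilon}$, and put $v=s/\xi$. By (5.6), for small $\xi$,
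$$
\frac{ds}{d\xi}\le1+\varepsilon-\frac{Q-\varepsilon}{v}.
$$
Integration from $0$ gives $v\le1+\varepsilon$. On the other hand,
$$
\xi\frac{dv}{d\xi}\le1+\varepsilon-\frac{Q-\varepsilon}{v}-v\le1+\varepsilon-2\sqrt{Q-\varepsilon}<0,
$$
which forces $v\to\infty$ as $\xi\downarrow0$. This contradiction shows that $m^*<\widehat m$.

By (5.2), $A(m^*,m^*)>1$. The derivative $\phi_m(w,\cdot)$ therefore jumps at $m^*$ by
$$
H_k(w,m^*,m^*)\big(A(m^*,m^*)-1\big)<0.\qquad\square
$$

**Remark 5.7.** Let $\kappa=0$. ABY write the condition $\phi_m(m,m)=0$ as a differential equation for the ratio $z=\phi_w(m,m)/\phi_w(\alpha m,m)$. In our variables $z=e^{s-u}$, and their boundary $z=1/x(m)$ is the diagonal. Their Proposition 5.4 and Theorem 5.10 assume, in particular, that an integral curve leaves the diagonal to the right of $\widehat m$ and returns strictly to its left. By Theorem 5.6(i), no such curve exists when $\alpha\ge\alpha_c$.

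Both of their examples have $\lambda=r$, so $\nu=0$ and $Q=1$, which explains the spirals in their figures. Take their first example, $\mu=0.06$, $\sigma=0.20$, $r=0.04$, $c=1$, and change $\lambda$ from $0.04$ to $0.07$. Then $p=1$, $n=8$, and $\alpha_c=10^{-8/9}\approx0.129$. For their choice $\alpha=0.5$, the hypothesis fails, as it does for all nearby parameters, and $m^*=\widehat m\approx21.43$.

Just below $\alpha_c$, the level $\widehat m$ is an extremely accurate approximation of $m^*$. To avoid a clash with the investment strategy, we write $\varpi=3.14159\ldots$ for the circle constant.

**Theorem 5.8.** *Fix all parameters except $\alpha$, and suppose that $\alpha_c<1$. There is a constant $C$ such that, for all $\alpha<\alpha_c$ sufficiently close to $\alpha_c$,*
$$
\frac1C\exp\Big(-\frac{\varpi}{\sqrt{4Q-1}}\Big)\ \le\ \widehat m-m^*\ \le\ C\exp\Big(-\frac{\varpi}{\sqrt{4Q-1}}\Big).
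$$

*Proof.* See Appendix B. $\square$

Because $Q$ is smooth in $\alpha$ and equals $\frac14$ at $\alpha_c$, the gap vanishes faster than every power of $\alpha_c-\alpha$.

**Remark 5.9.** If $\kappa>r$, then $\check m$ is finite, so the individual holds her maximum fixed both when it is small and when it is large. For example, let $\mu=0.12$, $\sigma=0.20$, $r=\lambda=0.04$, $\kappa=0.12$, and $c=1$. Then $p=-\frac12$, $n=2$, $\alpha_c\approx0.295$, and $\bar\alpha\approx0.315$. For $\alpha=0.3$, the maximum grows on $(\widehat m,\check m)\approx(2.78,\,10.69)$. The interval shrinks to the origin as $c\downarrow0$, in agreement with Chen et al. (2015).

### *5.3 Properties of the optimal investment strategy*

Let $\pi^r(w)=2a(w)/(n(\mu-r))$. For $\kappa=0$, this equals $\frac{\mu-r}{\sigma^2}\,p\,(c/r-w)$, the strategy that minimizes the probability of lifetime ruin (Young, 2004). For $\kappa=0$ and $m\le m^*$, ABY prove the properties below. For $m>m^*$, they support (i), the inequality in (ii), and (iii) numerically.

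**Proposition 5.10.** *The optimal strategy of Theorem 5.2 has the following properties on $\mathbf D$.*

*(i) $\pi^*(w,m)$ is strictly increasing in $m$.*

*(ii) $\pi^*(w,m)<\pi^r(w)$, and $\pi^r-\pi^*$ is strictly increasing in $w$.*

*(iii) If $\kappa\le r$, then $\pi^*(w,m)$ is strictly decreasing in $w$.*

*Proof.* By (3.6), $y=y(w,k^*(m))$ strictly increases with $m$ and strictly decreases with $w$. Part (i) follows from the last expression in (3.5), because $S/f$ is strictly increasing. By (3.1),
$$
\pi^r(w)-\pi^*(w,m)=\frac{2a(k^*(m))}{n(\mu-r)}\,e^{-ny},
$$
which gives (ii). If $\kappa\le r$, then $S'>0$, and (iii) follows from (3.5). $\square$

## 6. Summary and Conclusions

Under affine consumption and a constant hazard rate, an individual whose maximum is below the safe level invests as though she had to stay below a ceiling that depends on that maximum. There are three regimes.

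- If $\alpha\ge\bar\alpha$, the ceiling is the current maximum, which never grows. This requires $\kappa\ge r$.
- If $\alpha_c\le\alpha<\bar\alpha$, the maximum grows on the interval $(\widehat m,\check m)$ given by (5.1), and the value function is continuously differentiable.
- If $\alpha<\alpha_c$, the maximum grows on a strictly larger interval $(m^*,\check m)$, and the value function has a kink at $m^*$.

In the last regime, we characterize $m^*$ through (5.3) and estimate it near $\alpha_c$, but we do not have a formula for it. Age-dependent hazard rates and non-affine consumption are not covered by our results.

## Appendix A: Proof of Proposition 5.1

We write $X\asymp Y$ if $X/Y$ lies between two positive constants.

**Lemma A.1.** *Every solution of (5.3) in $\mathcal O$, continued to the left, reaches the diagonal at some $m_0>0$ with $A(m_0,m_0)\ge1$.*

*Proof.* The solution is increasing. It therefore either reaches the diagonal at some $m_0>0$ or exists on an interval $(0,m_1]$. In the first case, $A(m_0,m_0)=k'(m_0+)\ge1$, because $k(m)>m$ to the right of $m_0$.

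In the second case, $k\le k(m_1)<b$, so $a(k)\asymp1$ and $u$ is bounded. On bounded sets, $S(y)\asymp y$ and $G(y)\asymp1$. By (3.4),
$$
(1-\alpha)m=a(k)\big(I(u)-I(s)\big)\asymp u^2-s^2\ge u(u-s),
$$
and
$$
(1-\alpha)k\le k-\alpha m=a(k)I(u)\asymp u^2.
$$
Hence $u-s\le Cm/\sqrt k$ for some constant $C$. By (3.8), $(\sqrt k\,)'\ge\varepsilon/m$ for some $\varepsilon>0$. This is impossible, because $\sqrt k$ is bounded and $1/m$ is not integrable at $0$. $\square$

*Proof of (i).* Extend $A$ continuously by setting $A(m,k)=A(m,m)$ for $k<m$. By Peano's theorem, (5.3) has a local solution through $(N,N)$. Its slope there is less than $1$, so it lies in $\mathcal O$ immediately to the left of $N$. By Lemma A.1 and (5.2), it returns to the diagonal at some $m_N\in(0,\widehat m]$.

*Proof of (ii).* If $N<N'$, then $k_{N'}(N)>N=k_N(N)$. Solutions cannot meet in $\mathcal O$, so $k_N<k_{N'}$ on $(\widehat m,N]$. Also, $k_N\le N$. Thus, for $m\in(\widehat m,\check m)$, the limit
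$$
k^*(m)=\lim_{N\uparrow\check m}k_N(m)\in(m,\check m]
$$
exists. We claim that $k^*(m)<b$. This is clear if $\rho<0$, because then $\check m<b$.

Suppose that $\rho\ge0$. Fix $\widehat m<m_0<m_1<b$, and let $N>m_1$. By (3.1), $G\ge(n-1)f/n\ge(n-1)/n$. Therefore
$$
Z(u)-Z(s)\le\frac1{n-1}-Z(s)=\frac{e^{-ns}}{(n-1)G(s)}\le\frac{ne^{-ns}}{(n-1)^2}.
$$
On $[m_0,m_1]$, we also have
$$
\frac{f(s)}{G(u)}\ge\frac{f(s)}{f(u)}=\frac{a(m)}{a(\alpha m)}\ge\frac{a(m_1)}{c}.
$$
Hence $Af(s)\ge\varepsilon e^{ns}$, with $\varepsilon>0$ independent of $N$. Along $k_N$,
$$
\frac{ds}{dm}=\frac{\delta f(s)}{a(m)S(s)}\big(Af(s)-1\big),\qquad \frac{\delta f(s)}{a(m)S(s)}\ge\frac{\delta n}{c}.
$$
If $\varepsilon e^{ns(m_0)}\ge2$, then $s$ increases on $[m_0,m_1]$, and $(e^{-ns})'\le-\delta n^2\varepsilon/(2c)$ there. It follows in every case that
$$
e^{-ns(m_0)}\ge\frac\varepsilon2\,\min\Big\{1,\ \frac{\delta n^2(m_1-m_0)}{c}\Big\}.
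$$
Thus $I(s(m_0))=(k_N(m_0)-m_0)/a(k_N(m_0))$ is bounded in $N$. Because $(k-m_0)/a(k)\to\infty$ as $k\uparrow b$, the claim follows.

For each $m_0\in(\widehat m,\check m)$, the point $(m_0,k^*(m_0))$ therefore lies in $\mathcal O$. By continuous dependence on initial data, the solution through this point is the limit of the $k_N$ on its whole interval of existence to the left of $m_0$. Hence $k^*$ solves (5.3). By Lemma A.1 and (5.2), it extends to the diagonal at some $m^*\in(0,\widehat m]$. Finally, $k^*<\check m$, because $k^*$ is strictly increasing and at most $\check m$. $\square$

## Appendix B: Proof of Theorem 5.8

All constants below are independent of $\alpha$ in a small left neighborhood of $\alpha_c$. Put $\omega=\sqrt{Q-1/4}$, which is positive and tends to $0$ as $\alpha\uparrow\alpha_c$.

Along $k^*$, regard $s$ as a function of $\xi$. It vanishes at $\xi^*=u_0(m^*)-\hat u$, which is negative by Theorem 5.6. It is positive at least on $(\xi^*,\check u-\hat u)$, because $u\ge u_0(m)$. Since $\alpha_c<\bar\alpha$, the right end of this interval stays away from $0$.

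*Step 1: Choice of constants.* By Lemma 5.3 and Taylor's formula, for $s=v\xi$,
$$
sF(s,\hat u+\xi)=(v-Q)\xi+\xi^2P(v,\xi,\alpha),
$$
in which $P$ is continuous for $0\le v\le2$ and small $\xi\ge0$. Let $C_0$ bound $|P|$.

At $\alpha=\alpha_c$ and $v=\frac12$, this identity reads $F=\frac12+2\xi P$. By (5.8) and $Z'>0$, we get $P(\frac12,0,\alpha_c)>0$. We can therefore fix $q>0$ and $\eta\in(0,\frac1{40}]$, and then a small $\xi_0>0$, with the following properties:

- $P\ge q$ whenever $|v-\frac12|\le\eta$ and $0\le\xi\le\xi_0$;
- $C_0\xi_0\le\eta^2/2$;
- the error in (5.6) is at most $\frac18(s+|\xi|)$ on the box $0\le s\le2\xi_0$, $|\xi|\le2\xi_0$.

Next,
$$
F(s,\hat u+2s)=\frac{Z(\hat u+2s)}{Z(s)}\left[1-\frac{e^{(p-n)s}}{G(s)}\Big(1+\beta\frac{S(s)}{f(s)}\Big)\right]\longrightarrow1
$$
as $s\to\infty$, uniformly for $\alpha$ near $\alpha_c$. Combine this with (5.8) at $\alpha_c$ and continuity on compact sets. For $\alpha$ close enough to $\alpha_c$, we obtain $F(s,\hat u+2s)>\frac12$ for all $s\ge\xi_0/4$. Lemma 5.5, applied with $\xi_0/2$, then gives
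$$
s(\xi_0)\le\xi_0/2. \tag{B.1}
$$

*Step 2: Reduction to a crossing point.* Because $s(0)>0$, there is a largest $\xi_1\in(0,\xi_0)$ with $s(\xi_1)=2\xi_1$. We show that $\widehat m-m^*\asymp\xi_1$.

We may assume that $Q<\frac12$. Inside the box,
$$
-\xi\le ss'\le\tfrac98s\quad\text{if }\xi\ge0,\qquad\quad \tfrac78s\le ss'\le\tfrac98s+|\xi|\quad\text{if }\xi\le0.
$$
Thus $s^2+\xi^2$ is non-decreasing for $\xi\ge0$, and $s'\ge\frac78$ for $\xi\le0$. With (B.1), these facts keep the curve inside the box on $[\xi^*,\xi_0]$.

Integration over $[0,\xi_1]$ gives $\frac78\xi_1\le s(0)\le\sqrt5\,\xi_1$. Integration over $[\xi^*,0]$ gives
$$
|\xi^*|\le\tfrac87s(0),\qquad \tfrac12s(0)^2\le\tfrac98s(0)|\xi^*|+\tfrac12|\xi^*|^2.
$$
Hence $|\xi^*|\asymp s(0)\asymp\xi_1$. The map (4.1) has derivative $c(1-\alpha)S(u)/(\delta(f(u)-\alpha)^2)$, which is positive and continuous near $(u_c,\alpha_c)$. For $\xi_0$ small, it follows that
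$$
\widehat m-m^*\asymp\xi_1. \tag{B.2}
$$

It remains to show that $L:=\log(\xi_0/\xi_1)=\varpi/(2\omega)+O(1)$. Put $t=\log(\xi_0/\xi)$ and $x=s/\xi-\frac12$. On $[0,L]$, we have $-\frac12<x\le\frac32$, with $x(0)\le0$ and $x(L)=\frac32$. Moreover,
$$
\frac{dx}{dt}=g(x)-\frac{\xi P}{\frac12+x},\qquad g(x):=\frac{x^2+\omega^2}{\frac12+x}. \tag{B.3}
$$
For $0<\theta<\frac12$,
$$
\int_{-\theta}^{\theta}\frac{dx}{g(x)}=\frac1\omega\arctan\frac\theta\omega\ \in\ \Big[\frac{\varpi}{2\omega}-\frac1\theta,\ \frac{\varpi}{2\omega}\Big]. \tag{B.4}
$$

*Step 3: Lower bound on $L$.* Put $q_1=q\xi_0/(2e)$, fix $\eta_1\in(0,\min(\eta,q_1))$, and assume that $\omega\le\eta_1$. If $t\le1$ and $|x|\le\eta_1$, then $\xi P\ge2q_1$ and $x^2+\omega^2\le q_1$, so $dx/dt\le-q_1$. Since $x(0)\le0$, we have $x\le-\eta_1$ at some time before $L$.

After that time, $x$ must cross $[-\eta_1,\eta_1]$. On this interval $dx/dt\le g(x)$, because $P>0$. By (B.4),
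$$
L\ge\frac{\varpi}{2\omega}-\frac1{\eta_1}.
$$

*Step 4: Upper bound on $L$.* If $|x|\ge\eta$, then (B.3) gives $dx/dt\ge\eta^2/4$. The total time with $|x|\ge\eta$ is therefore at most $8/\eta^2$, and the times with $|x|\le\eta$ form a single interval.

On that interval, $dx/dt\ge g(x)-4C_0\xi$. Put $\tilde x=x-8C_0\xi$, which lies in $[-2\eta,2\eta]$. Since $\omega\le\eta\le\frac1{40}$, we have $|g'|\le\frac12$ on $[-2\eta,2\eta]$. Using $d\xi/dt=-\xi$, we obtain
$$
\frac{d\tilde x}{dt}\ge g(x)+4C_0\xi\ge g(\tilde x).
$$
By (B.4), the interval has length at most $\varpi/(2\omega)$. Hence
$$
L\le\frac{\varpi}{2\omega}+\frac8{\eta^2}.
$$

Steps 3 and 4 give $\xi_1\asymp e^{-\varpi/(2\omega)}$. Because $2\omega=\sqrt{4Q-1}$, the theorem follows from (B.2). $\square$
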